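# Correlated Logistic Models Need Doubly Exponentially Many Examples to Fit Deep Classifier Chains in Log Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated logistic model (CorrLog) of Li, Xie, You, Bian and Tao couples labels symmetrically, and its authors attribute most of the errors in their toy example to this symmetry. We determine what the symmetry costs. Let $m$ labels be generated by a noiseless linear classifier chain of bounded degree, with edge weights bounded above and away from zero. Each label has its own independent feature, whose density is bounded above and locally bounded below. Let $d_i$ be the depth of label $i$. For learners that output a CorrLog model from $n$ examples, the minimax test loss is of order $\sum_i n^{-2^{1-d_i}}$, in both likelihood and pseudo-likelihood. A learner that outputs a chain attains $O(m/n)$ in likelihood. The lower bound does not restrict the weights, and it holds for every model whose score is affine in the features. When the chain is known and the weights are at most $W$, the optimal loss is of order $\sum_iW^{-1/(2^{d_i}-1)}$. For the 0-1 loss, singly exponential weights suffice. Nevertheless, on a path of $m$ labels, the elastic net estimator with feature penalties $\lambda_1,\lambda_1\epsilon\le1$ and enough data has 0-1 loss at least $c\lambda_1^{2m/2^m}$.

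## I. Introduction

A multilabel classifier assigns several binary labels to one instance, and it can gain accuracy by modelling their dependence given that instance. Two standard ways of doing so build on logistic regression.

- *By ordering the labels:* A classifier chain predicts each label from the features and the earlier labels [3], [4]. Dependence runs in one direction. See [5] for a survey and [6] for the consistency of logistic chains.
- *By scoring the labels jointly:* A conditional random field normalizes one score over all label vectors [7]. CorrLog [1], [2] adds symmetric pairwise terms to independent logistic regressions. In [1] it is trained by pseudo-likelihood with an elastic net penalty.

### A. Directed and Symmetric Models

Neal [8] compared the distributions represented by directed and symmetric logistic networks. With unrestricted local scores, globally normalized models contain locally normalized ones [9]. This containment uses the local normalizers as scores, and those are not affine in the features.

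A directed rule can still be imitated by giving earlier decisions much larger weights. This idea appears in simulations of feedforward circuits by symmetric networks [10] and of tree classifiers by linear multiclass predictors [11]. It also yields triangular maps as limits of optimal transport maps [12]. Our upper bounds use it. To our knowledge, its optimal cost in log loss has not been determined.

The closest statistical results separate proper from improper learning in logistic regression [13], [14]. There the comparator has bounded norm, and proper learners still attain the rate $n^{-1/2}$. In our setting the exponent of $n$ halves with each level of depth. The repeated squaring behind this resembles Khachiyan's example in semidefinite programming [15].

### B. Motivation and Organization

The toy example of [1, Section V] is a chain of two labels, and CorrLog fails to learn it exactly. Section II of [1] leaves room for two remedies: a more general label factor $q(y)$, and interactions that depend linearly on the features. One could also replace pseudo-likelihood by exact likelihood, or change the training algorithm.

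We show that none of these improves the optimal order of the log loss on the chains of Section II. On a path of $m$ labels, reaching a small loss $\varepsilon$ takes $(\Theta(1/\varepsilon))^{2^{m-1}}$ examples. With $n$ examples, the loss is at least a constant times $m-\log_2\log_2n-1$. This happens although the infimum of the loss over CorrLog models is zero.

Table I lists the notation. Section II defines the models. Section III gives the upper bounds, and Section IV proves matching lower bounds. Section V treats the predictions of the estimator of [1].

**Table I. Main notation.**

| Notation | Description |
|---|---|
| $\Delta$, $\mu$ | degree bound, and $\mu=1/(2\Delta)$ |
| $d_i$ | depth of label $i$ |
| $\mathcal L$ | either the likelihood loss $L$ or the pseudo-likelihood loss $\widetilde L$ |
| $\mathcal E$ | 0-1 loss of joint prediction |
| $S_i$ | mean slope of label $i$ in its own feature |
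| $\Psi(n)$ | $\sum_i n^{-2^{1-d_i}}$ |
| $\Phi(W)$ | $\sum_i W^{-1/(2^{d_i}-1)}$ |

## II. Chains and Correlated Logistic Models

### A. Classifier Chains

Fix a directed graph on $\{1,\dots,m\}$ whose edges $i\to j$ satisfy $i<j$. All in-degrees and out-degrees are at most $\Delta\ge1$. The *depth* $d_i$ is the largest number of labels on a directed path ending at $i$. Labels of depth one are *roots*.

The features $x_1,\dots,x_m$ are independent and integrable. Their densities $f_i$ are at most $f_{\max}$ everywhere and at least $f_{\min}>0$ on $[-\Delta-3,\Delta+3]$. Gaussian features qualify. The labels are

$$Y_j=\operatorname{sign}(U_j),\qquad U_j=x_j-t_j+\sum_{i\to j}w_{ij}Y_i, \tag{1}$$

where $|t_j|\le1$ and $0<w_0\le|w_{ij}|\le1$. Let $\mathcal C$ be the class of these chains, with the graph and the densities fixed. Throughout, $c$ and $C$ are positive constants that depend only on $\Delta,w_0,f_{\min},f_{\max}$.

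We often use the following fact. The condition $y_kx_k\in(\Delta+1,\Delta+2)$ *forces* $Y_k=y_k$, whatever the other labels are. In particular, every label vector has positive probability.

### B. Affine Scores

An *affine-score model* is $p(y\mid x)\propto e^{F(x,y)}$ on $\{-1,1\}^m$, where

$$F(x,y)=\theta_0(y)+\sum_k\theta_k(y)x_k$$

and the functions $\theta_k$ are arbitrary. CorrLog is the special case

$$F(x,y)=\sum_iy_i\Big(\beta_{i0}+\sum_k\beta_{ik}x_k\Big)+\sum_{i<j}\alpha_{ij}y_iy_j .$$

The general class also contains both remedies mentioned above, as well as multinomial logistic regression on all $2^m$ label vectors.

Let $h_i(x,y)$ be half the difference between the scores with $y_i=1$ and with $y_i=-1$. Put $\ell(h)=\log(1+e^{-2h})$. The two test losses are

$$L=\mathbb E[-\log p(Y\mid x)],\qquad \widetilde L=\sum_i\mathbb E[-\log p(Y_i\mid Y_{-i},x)]=\sum_i\mathbb E\,\ell(Y_ih_i).$$

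Every statement about $\mathcal L$ holds for both. The *mean slope* of label $i$ is $S_i=\mathbb E[(\partial h_i/\partial x_i)(Y)]$, which equals $\beta_{ii}$ for CorrLog. Finally, $\mathcal E$ is the probability that $Y$ is not the unique maximizer of $F(x,\cdot)$.

## III. Algorithms

### A. Fitting a Chain by Separating Scales

Take parameters $(\hat t,\hat w)$ of a chain in $\mathcal C$ and scales $z_j>0$. Define the CorrLog score

$$F(x,y)=\sum_jz_jy_j\widehat U_j(x,y),\qquad \widehat U_j=x_j-\hat t_j+\sum_{i\to j}\hat w_{ij}y_i. \tag{2}$$

Let $\delta_j$ be the largest value of $|\widehat U_j-U_j|$ over the parent labels, and put $M_i=\sum_{i\to j}z_j$.

**Lemma 1.** *The model (2) satisfies*

$$\mathcal L\le2f_{\max}\sum_i\frac{1+(M_i+z_i\delta_i)^2}{z_i}.$$

*Proof.* Suppose that $y$ agrees with $Y$ before position $i$. Changing $y_i$ from $-Y_i$ to $Y_i$ raises the score by at least

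$$2(z_i|U_i|-z_i\delta_i-M_i), \tag{3}$$

whatever the later labels are. Hence $-\log p(Y_i\mid Y_{<i},x)$ and $-\log p(Y_i\mid Y_{-i},x)$ are both at most $\ell(z_i|U_i|-z_i\delta_i-M_i)$.

The density of $U_i$ is at most $f_{\max}$. Since $\ell(h)=2\max(-h,0)+\ell(|h|)$ and $\ell(|h|)\le e^{-2|h|}$, we have $\int_{-M}^\infty\ell\le1+M^2$ for $M\ge0$. Integrate over $U_i$ and sum over $i$. ∎

**Lemma 2.** *Given numbers $\tau_i\ge1$, let*

$$z_k=\max\ \mu^r\tau_i^{2^{r+1}-1},$$

*where the maximum is over all directed paths that start at $k$, with $r\ge0$ the number of edges and $i$ the last label. Then*

$$\sum_k\frac{1+M_k^2}{z_k}\le(1+4\Delta^3)\sum_i\frac1{\tau_i}.$$

*If $\tau_i=n^{2^{1-d_i}}$ for all $i$, then also $\sum_kz_k/n^2\le2\sum_i1/\tau_i$.*

*Proof.* The trivial path gives $z_k\ge\tau_k$. For an edge $k\to j$, prepend it to a path attaining $z_j$. If the resulting path has $r$ edges and ends at $i$, then $z_j^2/z_k\le\mu^{r-2}/\tau_i$.

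Distinct edges give distinct paths, and at most $\Delta^r$ paths with $r$ edges end at $i$. Therefore

$$\sum_{k\to j}z_j^2/z_k\le4\Delta^2\sum_i1/\tau_i .$$

The first claim follows from $M_k^2\le\Delta\sum_{k\to j}z_j^2$.

For the second claim, a path attaining $z_k$ has $r+1\le d_i$, and $n^2=\tau_i^{2^{d_i}}$. Thus $z_k/n^2\le\mu^r/\tau_i$. Count paths in the same way. ∎

### B. Learning and Joint Prediction

**Theorem 1.** *The following hold for every chain in $\mathcal C$.*

*(a) For $W\ge1$, some CorrLog model with all parameters in $[-W,W]$ has $\mathcal L\le C\Phi(W)$.*

*(b) A learner that knows only $\mathcal C$ can output, from $n$ examples, a CorrLog model with $\mathbb E\mathcal L\le C\Psi(n)$. It can instead output a logistic chain with $\mathbb EL\le Cm/n$.*

*(c) If $d=\max_id_i\ge2$ and $\kappa\ge1$, some CorrLog model with all $\beta_{ii}\in[1,\kappa]$ has $\mathcal E\le Cm\kappa^{-1/(d-1)}$.*

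*Proof.* (a) Use the true parameters in (2), with $\tau_i=W^{1/(2^{d_i}-1)}$ in Lemma 2. Then $z_k\le W$, and Lemmas 1 and 2 give the bound.

(b) Choose any $(\hat t,\hat w)$ in the class that is consistent with the sample. Fix a label $j$ and a pattern of its parent labels. By forcing, this pattern has probability at least $f_{\min}^{\Delta}$, and it is independent of $x_j$.

The true and estimated thresholds on $x_j$ both lie in $[-\Delta-1,\Delta+1]$. No example with this pattern lies strictly between them. Their distance therefore exceeds $s$ with probability at most $2\exp(-f_{\min}^{\Delta+1}ns)$. Summing over the patterns gives $\mathbb E\delta_j^2\le C/n^2$.

Now apply Lemmas 1 and 2 with $\tau_i=n^{2^{1-d_i}}$. For the last assertion, use the chain $p(y\mid x)=\prod_j\exp(-\ell(ny_j\widehat U_j))$. The integral in Lemma 1 bounds its loss by $2f_{\max}\sum_j(1+n^2\delta_j^2)/n$.

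(c) Use the true parameters and $z_i=\kappa^{(d-d_i)/(d-1)}$. Outside an event of the stated probability, $z_i|U_i|>M_i$ for all $i$. By (3), every $y\ne Y$ is then improved by correcting its first wrong label. ∎

## IV. Generalization Analysis

The lower bound has two steps. We first show that a large slope at a child creates loss unless its parent has a much larger slope. We then propagate this requirement to the roots, where finite data limit the slope that a learner can afford.

### A. The Cost of One Edge

A *block* $B$ is a single label or the two ends of an edge. Let $K$ consist of $B$ and its children. Let $N$ consist of the labels in $K$ and their parents, with $B$ removed. Write $X_B=(x_k)_{k\in K}$.

We also allow some roots to be *blurred*. A blurred root has label $\operatorname{sign}(x_i)$ when $|x_i|>\gamma$, and an independent fair sign otherwise, where $0<\gamma\le1$. With or without blurring, the joint law factorizes as

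$$\prod_k f_k(x_k)\,\pi_k(y_k\mid x_k,y_{\mathrm{parents}(k)}). \tag{4}$$

Only the factors with $k\in K$ involve $(X_B,Y_B)$. So, given $Y_N$, this pair is independent of all the other variables.

For a model $F$ and a value of $Y_N$, define the local score

$$\bar F_B(X_B,a)=\phi(a)+\sum_{k\in K}\mathbb E[\theta_k(a,Y_{-B})\mid Y_N]\,x_k,\qquad a\in\{-1,1\}^B, \tag{5}$$

with free offsets $\phi(a)$. Take the infimum over $\phi$ of its pseudo-likelihood loss for $Y_B$, conditionally on $Y_N$. Let $\Lambda_B\ge0$ be the expectation of this infimum.

**Lemma 3.** *For every affine-score model, $\sum_B\Lambda_B\le C\mathcal L$. Blurred roots are allowed.*

*Proof.* The conditional expectation of $F(x,(a,Y_{-B}))$ given $(X_B,Y_B,Y_N)$ has the form (5). Jensen's inequality gives $\Lambda_B\le\sum_{i\in B}\mathbb E\ell(Y_ih_i)$. Each label lies in at most $2\Delta+1$ blocks, which proves the claim for $\widetilde L$.

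For $L$, bounded degree lets us partition the blocks into at most $C$ families, within each of which the sets $B\cup N$ are disjoint. Fix one family, and let $O$ be the set of labels outside its blocks.

For each $B$ and each value of $Y_N$, choose $\phi$ to minimize the local *likelihood* loss. A minimizer exists because every pattern of $Y_B$ has positive conditional probability. Draw $Y'_B$ from this local model given $(X_B,Y_N)$, independently for different blocks, and put $Y'_O=Y_O$. Stationarity in $\phi$ says that $Y'_B$ and $Y_B$ have the same law given $Y_N$.

By (4), given $Y_O$, the triples $(X_B,Y_B,Y'_B)$ are independent of each other and of the remaining features. This has two consequences.

- Replacing $Y$ by $Y'$ does not change $\mathbb E\theta_0(Y)$. Nor does it change $\mathbb E[\theta_k(Y)x_k]$ when $k$ lies in none of the sets $K$.
- For $k$ in the set $K$ of a block $B$, we have $\mathbb E[\theta_k(Y')x_k]=\mathbb E[\theta_k(Y'_B,Y_{-B})x_k]$.

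The offsets cancel in expectation, so

$$\mathbb E[F(x,Y')-F(x,Y)]=\sum_B\mathbb E[\bar F_B(X_B,Y'_B)-\bar F_B(X_B,Y_B)].$$

Gibbs' variational inequality gives

$$\log\sum_ye^{F(x,y)}\ge\mathbb E[F(x,Y')\mid x,Y_O]+\sum_BH_B,$$

where $H_B$ is the entropy of the local model at $(X_B,Y_N)$. For each local model, the corresponding inequality is an equality. Hence $L$ is at least the sum of the local likelihood losses.

Since $p(y_i\mid y_{-i},x)\ge p(y\mid x)$ for any model, each local likelihood loss is at least $\Lambda_B/2$. Sum over the families. ∎

The next lemma contains the geometric obstruction. The boundary of a child jumps when its parent changes sign, and four affine scores cannot follow this jump exactly.

**Lemma 4.** *Let $w_0\le|w|\le1$, and label the square $[-2,2]^2$ by $a=\operatorname{sign}(u)$ and $b=\operatorname{sign}(v+wa)$. For four affine functions $F_{ab}(u,v)$, put*

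$$H_1^b=\tfrac12(F_{+b}-F_{-b}),\qquad H_2^a=\tfrac12(F_{a+}-F_{a-}),\qquad I=\iint\big[\ell(aH_1^b)+\ell(bH_2^a)\big]\,du\,dv.$$

*Let $\bar s_1$ be a convex combination of the slopes $s_1^\pm=\partial_uH_1^\pm$, with both weights at least $p>0$. Let $\bar s_2$ be any convex combination of $s_2^\pm=\partial_vH_2^\pm$. Then*

$$\frac{112}{pw_0^2}\,I\ge\rho(1+\bar s_2)-\rho^2\bar s_1\qquad\text{for all }\rho\in[0,1].$$

*Proof.* Negating $v$ and $b$ if necessary, assume $w>0$. Consider four strips of the form $|\xi|<1$, $1<\zeta<2$.

- For each $b$, take $(\xi,\zeta)=(u,bv)$ and the function $H_1^b$.
- For each $a$, take $(\xi,\zeta)=(v+wa,au)$ and the function $H_2^a$.

On each strip, the relevant label is $\operatorname{sign}(\xi)$ and the other label is constant. The function has the form $s\xi+g(\zeta)$, where $g$ is affine and $s$ is the corresponding slope. We have

$$g(0)=\tfrac72g(\tfrac54)-\tfrac52g(\tfrac74),\qquad\text{so}\qquad|g(0)|\le7\int_1^2|g|. \tag{6}$$

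For each $\zeta$, integrate only over $|\xi|\le\rho$ on the side opposite to the sign of $g(\zeta)$. Since $\ell(h)\ge\frac12-h$ and $\ell\ge0$, the loss $I'$ on the strip satisfies

$$14I'\ge\rho(7+2|g(0)|)-7\rho^2s. \tag{7}$$

Taking $\rho=1$ shows that each of the four slopes is at least $-2I$.

The four values $g(0)$ are $H_1^\pm(0,0)$ and $H_2^\pm(0,\mp w)$. Evaluating the identity $H_1^+-H_1^-=H_2^+-H_2^-$ at the origin gives

$$w(s_2^++s_2^-)\le\sum_{\text{strips}}|g(0)|. \tag{8}$$

Summing (7) over the strips therefore yields

$$14I\ge28\rho+(2w\rho-7\rho^2)(s_2^++s_2^-)-7\rho^2(s_1^++s_1^-).$$

The lower bound on the slopes implies

$$s_2^++s_2^-+4I\ge\bar s_2+2I\ge0,\qquad s_1^++s_1^-\le(\bar s_1+2I)/p.$$

For $\rho\le pw_0/7$, the coefficient $2w\rho-7\rho^2$ lies in $[w_0\rho,2\rho]$. Consequently,

$$16I\ge28\rho+w_0\rho\,\bar s_2-7\rho^2\bar s_1/p .$$

Replace $\rho$ by $pw_0\rho/7$ to finish. ∎

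**Lemma 5.** *For a chain in $\mathcal C$, every edge $i\to j$, every label $k$ and every $\rho\in[0,1]$,*

$$C\Lambda_{\{i,j\}}\ge\rho(1+S_j)-\rho^2S_i,\qquad C\Lambda_{\{k\}}\ge\rho-\rho^2S_k. \tag{9}$$

*If some roots are blurred, then $C\Lambda_{\{k\}}\ge\gamma^2|S_k|$ for each blurred root $k$.*

*Proof.* Fix $Y_N$ and the offsets in (5). By (4), the conditional density of $X_B$ is $\prod_{k\in K}f_k$, restricted to the values that give the children outside $B$ their prescribed labels, and divided by a number at most one.

For $B=\{i,j\}$, put $u=U_i$ and $v=U_j-w_{ij}Y_i$. Given $Y_N$, these are translates of $x_i$ and $x_j$ by at most $\Delta+1$. Restrict to $|u|,|v|\le2$, and force each child outside $B$ by placing its feature in an interval of length one.

On this box the density is at least $p=f_{\min}^{2\Delta+2}$. In particular, each pattern of $Y_B$ has conditional probability at least $p$.

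Apply Lemma 4 for each value of the forced features. Its four slopes do not depend on these values. Weight $s_1^\pm$ by the conditional law of $Y_j$, and $s_2^\pm$ by that of $Y_i$. The expectations of $\bar s_1$ and $\bar s_2$ over $Y_N$ are then $S_i$ and $S_j$. Integrating proves the first inequality.

For a single label, force its children in the same way. As in (7),

$$\int_{-1}^1\ell\big(\operatorname{sign}(u)(su+g)\big)\,du\ge(\rho-\rho^2s)/2 ,$$

which gives the second inequality. For a blurred root, use instead

$$\int_{-\gamma}^{\gamma}\tfrac12\big[\ell(su+g)+\ell(-su-g)\big]\,du\ge\int_{-\gamma}^\gamma|su+g|\,du\ge\gamma^2|s|.\qquad∎$$

### B. Lower Bounds

For each label $i$, fix a longest path ending at $i$, and let $o(i)$ be the root at which it starts.

**Lemma 6.** *For every chain in $\mathcal C$, every affine-score model and all $\sigma_i\in[0,1]$,*

$$C\mathcal L\ge\sum_i\Big(\mu\sigma_i-\mu^{d_i+1}\sigma_i^{2^{d_i}}S_{o(i)}\Big). \tag{10}$$

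*Proof.* List the path for $i$ backwards as $k_0=i,\dots,k_{d_i-1}=o(i)$. Apply (9) to the single label $i$ with $\rho=\mu\sigma_i$. For $r\ge1$, apply it to the edge $k_r\to k_{r-1}$ with $\rho=\mu\sigma_i^{2^r}$, and multiply by $\mu^r$. After dropping a nonnegative term, the right side for this edge is

$$\mu^{r+1}\sigma_i^{2^r}S_{k_{r-1}}-\mu^{r+2}\sigma_i^{2^{r+1}}S_{k_r}.$$

The right sides telescope to the $i$-th summand of (10).

Now sum over $i$. A given edge occurs in position $r$ for at most $\Delta^{r-1}$ labels $i$, so its total multiplier is at most $\sum_{r\ge1}\Delta^{r-1}\mu^r\le1$. Lemma 3 completes the proof. ∎

**Theorem 2.** *Let $W\ge1$. For every chain in $\mathcal C$, every affine-score model with $S_o\le W$ at all roots $o$ has $\mathcal L\ge c\Phi(W)$.*

*Proof.* Take $\sigma_i=W^{-1/(2^{d_i}-1)}$ in (10). The $i$-th summand is at least $\mu\sigma_i(1-\mu^{d_i})\ge\mu\sigma_i/2$. ∎

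The main theorem removes the restriction on the weights.

**Theorem 3.** *Let a possibly randomized learner output an affine-score model from $n\ge1$ independent examples. Then some chain in $\mathcal C$ has*

$$\mathbb E\mathcal L\ge c\,\Psi(n).$$

*This holds even if the learner knows everything except the thresholds of the roots. By Theorem 1(b), the minimax loss is of order $\Psi(n)$, and CorrLog attains it.*

*Proof.* Put $\gamma=1/(4(1+f_{\max})n)$. Fix the edge weights and the other thresholds, and draw the root thresholds independently and uniformly from $\{-\gamma,\gamma\}$.

Call a root $o$ *unresolved* if no training example has $|x_o|\le\gamma$. Each root is unresolved with probability at least $1/2$.

Condition on the sample and on the learner's randomness, so that its output $F$ is fixed. The thresholds of the unresolved roots remain independent and uniform. Those of the other roots are almost surely determined. The posterior average of the data distribution is therefore the chain with the unresolved roots blurred.

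Let $\bar{\mathcal L}$ and $\bar S_o$ be the loss and mean slopes of $F$ under this distribution. Both quantities are linear in the distribution, so they are the posterior means of $\mathcal L$ and $S_o$. Lemmas 3 and 5 give

$$\sum_{o\text{ unresolved}}|\bar S_o|\le Cn^2\bar{\mathcal L}. \tag{11}$$

Set $\sigma_i=n^{-2^{1-d_i}}$ if $o(i)$ is unresolved, and $\sigma_i=0$ otherwise. In the first case $\sigma_i^{2^{d_i}}=n^{-2}$. For each root $o$,

$$\sum_{i:\,o(i)=o}\mu^{d_i+1}\le\sum_{d\ge1}\Delta^{d-1}\mu^{d+1}\le1 .$$

Averaging (10) over the posterior thus yields

$$C\bar{\mathcal L}\ge\mu\sum_i\sigma_i-n^{-2}\sum_{o\text{ unresolved}}|\bar S_o| .$$

By (11), $\bar{\mathcal L}\ge c\sum_i\sigma_i$. Taking expectations shows that the average loss under the prior is at least $c\Psi(n)/2$. Some chain in the support of the prior has at least this loss. ∎

**Remark 1.** On a path, $\Psi(n)=n^{-1}+n^{-1/2}+\dots+n^{-2^{1-m}}$. All but at most $1+\log_2\log_2n$ of these terms are at least $1/2$, for $n\ge2$. If the last term is at most $1/2$, the sum is at most twice that term. This gives the claims of Section I-B. Likewise, a small loss $\varepsilon$ requires, and is attained by, weights of size $(\Theta(1/\varepsilon))^{2^m-1}$.

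**Remark 2.** The instance space of [1] is the unit ball. Bounded features can be placed there by rescaling. This leaves Theorem 3 unchanged, and it changes weights and penalties by factors polynomial in $m$.

## V. Toy Example

By Theorem 1(c), a large log loss need not imply poor predictions. We now show that the estimator of [1] does predict poorly. Let $m\ge2$, let $x$ be uniform on $[-4,4]^m$, and let

$$Y_1=\operatorname{sign}(x_1),\qquad Y_j=\operatorname{sign}(x_j+Y_{j-1}). \tag{12}$$

Here $\Delta=w_0=1$, and all constants are absolute. Let $\mathcal E_0\le\mathcal E$ be the probability that $Y$ is not a maximizer at all. It is a lower bound on the 0-1 loss under any rule for breaking ties.

**Lemma 7.** *If a CorrLog model has $\mathcal E_0<1/2048$ on (12), then for all $j<m$,*

$$0\le\beta_{j+1,j+1}\le2048\,\mathcal E_0\,\beta_{jj}.$$

*Proof.* Take $\rho$ with $\frac{1024}{3}\mathcal E_0<\rho\le\frac16$. The event $|x_{j+2}|>1$ has probability $3/4$; omit this condition if $j+1=m$. We can therefore fix the features other than $(x_j,x_{j+1})$, within this event, so that the conditional error is below $\rho/256$. The labels other than $(Y_j,Y_{j+1})$ are then constant, and we are in the setting of Lemma 4 with $w=1$.

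In each strip, consider the four rectangles with $0<\pm\xi<\rho$ and with $\zeta$ in $(1,\frac32)$ or $(\frac32,2)$. Each has probability $\rho/128$. Hence $\operatorname{sign}(\xi)(s\xi+g(\zeta))\ge0$ on more than half of each rectangle. An affine function with this property is nonnegative at the center.

It follows that $|g(\frac54)|,|g(\frac74)|\le s\rho/2$. Thus $s\ge0$, and $|g(0)|\le3s\rho$ by (6). Now (8) gives

$$2\beta_{j+1,j+1}\le6\rho(\beta_{jj}+\beta_{j+1,j+1}),$$

so $\beta_{j+1,j+1}\le6\rho\beta_{jj}$. Let $\rho$ decrease to its lower limit. ∎

The estimator $\widetilde\Theta$ of [1] minimizes the empirical pseudo-likelihood loss plus

$$\lambda_1(\|\beta\|_2^2+\epsilon\|\beta\|_1)+\lambda_2(\|\alpha\|_2^2+\epsilon\|\alpha\|_1).$$

Let $\Theta^*$ minimize the corresponding population objective.

**Theorem 4.** *Suppose that $0<\lambda_1\le1$, $0\le\lambda_1\epsilon\le1$ and $\lambda_2>0$. On (12), the model $\Theta^*$ satisfies*

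$$\mathcal E_0\ge c\,\lambda_1^{2m/2^m}.$$

*The same bound holds for $\widetilde\Theta$ with probability at least $1-\eta$, provided that $n\ge Cm^2/(\eta\min(\lambda_1,\lambda_2)^2)$.*

*Proof.* We first show that the last slope of $\Theta^*$ is not small. Write $h_m=sx_m+g$, where $s=\beta_{mm}$ and $g$ is independent of $x_m$. Put $s_+=\max(s,0)$. We have $\mathbb E[Y_mx_m]=15/8$, and

$$\mathbb E[x_m\tanh h_m]=\mathbb E[x_m(\tanh h_m-\tanh g)]\le\tfrac{16}3s_+ .$$

Stationarity in $s$ gives $\mathbb E[(Y_m-\tanh h_m)x_m]\le2s_++1$. Hence $\beta_{mm}>1/9$.

Next we bound the earlier slopes. Comparison with the zero model gives $\widetilde L\le m$ and $\beta_{11}\le\sqrt{m/\lambda_1}$. By Lemmas 3 and 5, there is $R=Cm\ge m$ such that

$$R\ge\rho\beta_{j+1,j+1}-\rho^2\beta_{jj}\qquad\text{for all }\rho\in[0,1].$$

Put $T_j=\max(1,\beta_{jj}/R)$ and choose $\rho=T_j^{-1/2}$. This gives $T_{j+1}\le2\sqrt{T_j}$. Since $T_1\le\lambda_1^{-1/2}$, we obtain $\beta_{kk}\le4R\lambda_1^{-2^{-k}}$ for every $k$.

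Consider any model within Euclidean distance $1/18$ of $\Theta^*$. Let $r=\lceil\log_2m\rceil$ and $k=m-r\ge1$. By Lemma 7, either $\mathcal E_0\ge1/2048$ or

$$1/18\le(2048\,\mathcal E_0)^r\cdot5R\lambda_1^{-2^{-k}} .$$

As $m^{1/r}\le2$ and $2^{-k}\le2m/2^m$, both cases imply the claimed bound.

Finally, strong convexity bounds $2\min(\lambda_1,\lambda_2)\|\widetilde\Theta-\Theta^*\|_2$ by the norm of the difference between the empirical and population loss gradients at $\Theta^*$. The gradient of one example has at most $2m^2$ coordinates, each at most $8$ in absolute value. The difference therefore has mean square at most $128m^2/n$. Markov's inequality finishes the proof. ∎

**Remark 3.** For $m=20$, the factor $\lambda_1^{2m/2^m}$ exceeds $0.97$ for every $\lambda_1\ge10^{-300}$. The constant $c$ is small, but independent copies amplify it.

Take $m/d$ independent paths of $d\ge2$ labels, and suppose that $\lambda_1\ge2^{-2^d/(2d)}$. Negating all features and labels of one path preserves the distribution. By uniqueness, all parameters of $\Theta^*$ that link different paths vanish. The objective then separates and the errors are independent, so $\Theta^*$ has $\mathcal E_0\ge1-e^{-cm/d}$.

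**Remark 4.** On the unit disc, the OR rule in the toy example of [1] equals $y_2=\operatorname{sign}(\eta_2^T\tilde x+2y_1+2)$. It violates our density assumption, so the lower bounds do not apply to it literally. The argument of Theorem 1(c) does apply. The CorrLog score

$$\kappa y_1\eta_1^T\tilde x+y_2(\eta_2^T\tilde x+2y_1+2)$$

predicts both labels correctly almost everywhere on $\{\kappa|\eta_1^T\tilde x|>2\}$. Symmetry alone therefore imposes no error floor in that example.

## VI. Conclusion

CorrLog can approximate every chain in the class studied here, but each level of depth halves the exponent of its optimal learning rate in log loss. The rate is sharp up to constants independent of the number of labels. No model with affine scores improves it, whatever its interactions, weights or training algorithm. On a path, the obstruction also appears in the predictions of the elastic net estimator. The lower bounds rely on inputs near the decision boundaries and on scores that are affine in the given features. They do not cover data with a margin or learned nonlinear features.
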